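# Incentives in Federated Learning with Unknown Data Similarity: Mechanisms, Dynamics, and Tight Welfare Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), the social value of an agent's data depends on how similar it is to the data of the other agents, which the server cannot see. We determine how much payments can achieve without this information. We work in the data-sharing game of Murhekar et al. [2023], with payoffs given by known learning curves and an unknown positive semidefinite similarity matrix. We design a budget-balanced, individually rational mechanism that uses only contribution levels. It has a unique Nash equilibrium (NE), which best response dynamics find. With $n$ agents, rank $r$ and cost ratio $\kappa$, its welfare is at least that of a fully informed planner whose data costs $\kappa\sqrt r$ times as much. Over all mechanisms in which agents choose their contributions simultaneously, we show that the best possible factor is $\Theta(\min\{n,\kappa\sqrt r\})$ for $r\ge5$. For power-law learning curves and equal costs, the optimal price of anarchy is therefore, up to constants, the *square root* of its value without payments. If similarity may be asymmetric, payments improve the worst case by at most a constant factor.

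## 1 Introduction

Agents in a federation bear the cost of their own data and share its benefit, so they tend to supply too little. Murhekar et al. [2023] address this with a budget-balanced mechanism $\mathcal M_\beta$, adapted from Falkinger [1996]. It refunds a fraction $\beta$ of each agent's cost and charges the refund to the others. Its appeal is that the server only counts samples, while agents report nothing and adjust their own contributions.

Their analysis of $\mathcal M_\beta$ assumes that payoffs depend on the total number of samples. The same paper also describes the *random discovery* model of Blum et al. [2021], in which a sample of agent $j$ is worth $W_{ij}$ to agent $i$, for a matrix $W=QQ^\top$. Here the right subsidy depends on $W$. Data that helps everyone should be almost fully refunded, and data that helps only its owner should not be refunded at all. But $W$ describes the very data that FL keeps private. This leads to our question:

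*How much welfare can payments secure when the server sees how much each agent contributes, but does not know whose data helps whom?*

### 1.1 Our Contributions

We say that an outcome has *overhead* $D$ if its welfare is at least that of a planner who knows $W$ but pays $D$ times the true cost of data. Let $r$ be the rank of $W$, and let $\kappa$ be the ratio of the largest to the smallest per-sample cost.

**A Mechanism with a Square-Root Guarantee:** We replace the flat refund by a marginal subsidy that falls from 100% on an agent's first sample to zero at the amount she would collect alone. The mechanism is budget-balanced and individually rational, and best responses converge to its unique NE (Theorems 3.1 and 3.2). This NE has overhead $\kappa\sqrt r$, although the mechanism knows neither $W$ nor $r$ (Theorem 4.1).

**A Matching Lower Bound:** Every mechanism has worst-case overhead $\Omega(\min\{n,\kappa\sqrt r\})$, even if it runs a deficit, uses discontinuous payments, or collects arbitrary messages along with the contributions (Theorem 4.2). A variant of our mechanism has overhead $O(n)$ for all costs, so both terms are tight. Without symmetry of $W$, the lower bound becomes $n/2$ already for equal costs (Theorem 4.3).

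**The Optimal Tuning of $\mathcal M_\beta$:** Our mechanism uses the agents' learning curves. For equal costs and power laws of unknown scale, we show that $\mathcal M_\beta$ is optimal among concave payment rules up to constants, with a value of $\beta$ different from the one proposed for it (Theorem 5.1).

Table 1 summarizes the results for equal costs and losses that decay like $z^{-b}$ in the amount of data $z$.

*Table 1: Worst-case price of anarchy, with $\theta=b/(1+b)$. Constants may depend on $b$.*

| Mechanism | Price of anarchy | $b=1/2$ |
|---|---|---|
| No payments | $\Theta(n^{\theta})$ | $n^{1/3}$ |
| $\mathcal M_\beta$ with the original $\beta^*=1-1/n$ | $\Omega(n^{1-\theta})$ | $n^{2/3}$ |
| Best concave rule, scales also unknown | $\Theta(n^{\theta-\theta^2/2})$ | $n^{5/18}$ |
| **Best mechanism** | $\Theta(n^{\theta/2})$ | $n^{1/6}$ |
| Best mechanism, asymmetric $W$ | $\Theta(n^{\theta})$ | $n^{1/3}$ |

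### 1.2 Related Work

**Incentives in FL with heterogeneous data.** The closest work is by Alkarmi et al. [2026], who study payoffs of the form used here. They obtain optimal welfare with the mechanism of Sharma and Teneketzis [2012], in which each agent proposes a quantity and a price for every agent's data, and an outcome function then sets the contributions. Procaccia et al. [2025] elicit data distributions and prescribe sample counts. The Shapley mechanism of Murhekar et al. [2025] leaves contributions to the agents, but its payments are computed from the payoffs of coalitions. We determine what is possible when the server neither prescribes contributions nor evaluates payoffs.

Blum et al. [2021] prove an $\Omega(\sqrt n)$ price of stability in their threshold model without payments, using one agent who is similar to many mutually dissimilar agents. Our lower bounds borrow this hub. The new difficulty is to hide it from a mechanism designed to find it.

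**Mechanisms for public goods and networks.** Bramoullé et al. [2014] analyze network games through a quadratic potential, which we adapt for our dynamics. Elliott and Golub [2019] study Lindahl outcomes on networks, and our equilibrium condition is modeled on Lindahl's benefit principle. We balance the budget as Falkinger [1996] does. Ferguson et al. [2019] study network-agnostic tolls in routing, and our benchmark follows the resource augmentation idea of Roughgarden and Tardos [2002].

## 2 Problem formulation

There are $n\ge2$ agents. Agent $i$ chooses a contribution $s_i\ge0$ at cost $c_is_i$, where $c_i>0$. Let $\kappa=\max_i c_i/\min_i c_i$. A *similarity matrix* is a symmetric positive semidefinite matrix $W$ with non-negative entries and unit diagonal. The *effective data* of agent $i$ is $z_i=(Ws)_i$, and her payoff is
$$a_i(s)=\phi_i(z_i).$$
The *learning curve* $\phi_i$ is concave and continuously differentiable on $(0,\infty)$. Its value at $0$ is its limit there, possibly $-\infty$. Write $e_i(z)=z\phi_i'(z)$.

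**Assumption 1.** There is $\underline z_i>0$ such that $\phi_i'(\underline z_i)\ge 2c_i$ and $e_i$ is strictly decreasing on $[\underline z_i,\infty)$, with limit $0$.

In words, over the relevant range each doubling of the data helps less than the previous one. The assumption implies $\phi_i'>0$. It also gives a unique *stand-alone level* $\zeta_i>\underline z_i$ with $\phi_i'(\zeta_i)=c_i$, which is what agent $i$ would collect on her own.

**Mechanisms.** A mechanism specifies real payments $p_i(s)$, and agent $i$ has utility $a_i(s)-c_is_i+p_i(s)$. The payments may depend on the costs and learning curves, but not on $W$. The mechanism is *budget-balanced* if $\sum_ip_i(s)=0$ for all $s$. For example, $\mathcal M_\beta$ pays
$$p_i(s)=\beta\Big(c_is_i-\frac1{n-1}\sum_{j\ne i}c_js_j\Big).$$
In Theorems 4.2 and 4.3, each agent may also send an arbitrary message together with her contribution, and payments may depend on all messages. As in Murhekar et al. [2023], NE means pure Nash equilibrium. We measure utilitarian welfare, so transfers do not enter the objective.

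**Definition 1 (Overhead).** A sample vector $s$ has overhead $D$ if
$$\sum_i a_i(s)-c^\top s\ \ge\ \sum_i a_i(x)-D\,c^\top x\qquad\text{for all }x\ge0.$$

**Lemma 1.** *Let $W$ be any non-negative matrix, $z=Ws>0$ and $v_i=\phi_i'(z_i)$. If $v^\top z\ge c^\top s$ and $W^\top v\le Dc$, then $s$ has overhead $D$.*

*Proof.* By concavity, $\sum_i a_i(x)-\sum_i a_i(s)\le v^\top Wx-v^\top z\le Dc^\top x-c^\top s$. $\square$

### 2.1 Canonical examples of learning curves

**Bounded curves.** The curve $1-(1+z)^{-b}$ of Alkarmi et al. [2026] satisfies Assumption 1 with $\underline z_i=1/b$, provided $2c_i\le\phi_i'(1/b)$. So does $1-\exp(-\lambda z)$, with $1/\lambda$ in place of $1/b$.

**Power laws.** The scaling laws $\phi_i(z)=1-\alpha_iz^{-b_i}$ considered by Murhekar et al. [2023] satisfy Assumption 1 for all $\alpha_i,b_i,c_i>0$. When the exponent $b$ is common, put $\theta=b/(1+b)$ and
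$$L(x)=\sum_i\alpha_i(Wx)_i^{-b},\qquad \mathrm{SC}(x)=L(x)+c^\top x,\qquad \Lambda(x)=L(x)\,(c^\top x)^b.$$
Maximizing welfare means minimizing the social cost SC, whose minimum we call OPT. The *price of anarchy* of a mechanism on a class of instances is the supremum of $\mathrm{SC}(s)/\mathrm{OPT}$ over the instances and their NE. It is infinite if some instance has no NE. We repeatedly use the identity
$$\inf_{z>0}\Big(\frac{\gamma^{1+b}}{b}z^{-b}+yz\Big)=\frac{\gamma y^\theta}{\theta}\qquad(\gamma>0,\ y\ge0).\tag{1}$$

**Lemma 2.** *For power laws with a common exponent, $s$ has overhead $D$ if and only if $\mathrm{SC}(s)\le D^\theta\,\mathrm{OPT}$. Moreover, $\mathrm{SC}(s)/\mathrm{OPT}\ge(\Lambda(s)/\Lambda(x))^{1-\theta}$ whenever $s\neq0$ and $Wx>0$.*

*Proof.* By (1), $\inf_{t>0}\,[L(tx)+Dc^\top(tx)]=\theta^{-1}D^\theta(b\Lambda(x))^{1-\theta}$. Minimizing over $x$ gives the first claim. Applying the formula with $D=1$ to both $s$ and $x$ gives the second. $\square$

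## 3 Nash Equilibrium: A Budget-Balanced Mechanism and Its Dynamics

We begin with an example showing that the right flat subsidy depends on $W$.

**Example 1.** Let $c_i=1$ and $\phi_i(z)=1-z^{-b}/b$. If $W$ is the all-ones matrix $J$ and there are no payments, the agents supply one unit in total. By (1), $\mathrm{SC}/\mathrm{OPT}\ge(1-\theta)n^\theta$. The parameter $\beta^*=1-1/n$ of Murhekar et al. [2023] restores the optimal total $n^{1-\theta}$. If instead $W=I$, the same parameter makes *each* agent supply $n^{1-\theta}$, and $\mathrm{SC}/\mathrm{OPT}\ge\theta n^{1-\theta}$.

In both cases it would be efficient for agent $i$ to bear the fraction $s_i/z_i$ of her marginal cost, which is her share in her own effective data. The server cannot see $z_i$. However, at that price her first-order condition reads $c_is_i=e_i(z_i)$, from which $z_i$ can be inferred. We build this inference into the payments.

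For $e>0$, let $Z_i(e)$ be the solution $z\ge\underline z_i$ of $e_i(z)=e$, with $Z_i(e)=\underline z_i$ if $e>e_i(\underline z_i)$. Let $P_i(e)=e/Z_i(e)$ and $P_i(0)=0$. Then $P_i$ is continuous, strictly increasing and unbounded, and
$$P_i(e_i(z))=\phi_i'(z)\qquad\text{for }z\ge\underline z_i.\tag{2}$$

**Mechanism $\mathcal F$.** Each agent pays a fine for departing from her stand-alone level, and the fine is shared among the others:
$$F_i(s_i)=\int_{s_i}^{\zeta_i}\big(c_i-P_i(c_it)\big)\,dt,\qquad p_i(s)=-F_i(s_i)+\frac1{n-1}\sum_{j\ne i}F_j(s_j).$$

The payments sum to zero. By (2), $P_i(c_i\zeta_i)=c_i$, so $F_i\ge0$. Agent $i$ faces the net marginal cost $P_i(c_is_i)$. For power laws and $s_i\le\zeta_i$, this is simply $c_i(s_i/\zeta_i)^{1+1/b_i}$.

The next lemma describes best responses. For $\mathcal F$ we use it with $\hat c=c_i$ and $\xi=\sum_{j\ne i}W_{ij}s_j$.

**Lemma 3.** *Let $\hat c\in\{c_i,2c_i\}$ and $\xi\ge0$. The function $x\mapsto\phi_i(x+\xi)-\int_0^xP_i(\hat ct)\,dt$ has a unique maximizer $x$ on $[0,\infty)$. It is positive and continuous in $\xi$, and it satisfies $x+\xi\ge\underline z_i$ and $\hat cx=e_i(x+\xi)$.*

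*Proof.* For $x>0$, the derivative $\phi_i'(x+\xi)-P_i(\hat cx)$ is jointly continuous and strictly decreasing in $x$. It is positive near $0$ and negative for large $x$. Hence it has a unique zero, which is continuous in $\xi$. If $x+\xi<\underline z_i$, then
$$P_i(\hat cx)\le\hat cx/\underline z_i<2c_i\le\phi_i'(x+\xi),$$
so $x$ is not the zero. At the zero, (2) therefore gives $P_i(\hat cx)=P_i(e_i(x+\xi))$, and $P_i$ is injective. $\square$

**Theorem 3.1.** *For every similarity matrix, $\mathcal F$ has a unique NE. It satisfies*
$$c_is_i=z_i\phi_i'(z_i)\quad\text{and}\quad 0<s_i\le\zeta_i\le z_i\qquad\text{for all }i.\tag{3}$$
*Each agent's utility is at least her stand-alone utility $\phi_i(\zeta_i)-c_i\zeta_i$.*

*Proof.* By Lemma 3, the best response map is continuous and takes values in the box $\{0\le c_is_i\le e_i(\underline z_i)\text{ for all }i\}$. Brouwer's theorem gives a NE. Every NE has $s_i>0$, $z_i\ge\underline z_i$ and $c_is_i=e_i(z_i)$. Thus $\phi_i'(z_i)=c_is_i/z_i\le c_i$, so $z_i\ge\zeta_i$ and $c_is_i\le e_i(\zeta_i)=c_i\zeta_i$.

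For two equilibria $s,s'$,
$$0\le(s-s')^\top W(s-s')=\sum_i\frac{(e_i(z_i)-e_i(z_i'))(z_i-z_i')}{c_i}.$$
Each term is negative unless $z_i=z_i'$. Hence $z=z'$, and $s=s'$ by (3).

Finally, an agent who deviates to $\zeta_i$ pays no fine, receives a non-negative transfer, and has effective data at least $\zeta_i$. $\square$

**Theorem 3.2.** *Under $\mathcal F$, round-robin best responses converge to the NE $s^*$ from every starting point. For power laws with all $b_i\le b<1$, simultaneous best responses from $s^0>0$ satisfy*
$$d(s^t,s^*)\le b^t\,d(s^0,s^*),\qquad\text{where } d(s,s')=\max_i|\log(s_i/s_i')|.$$

The proof is in Appendix A.

**Implications.** To best respond, an agent needs only her own effective data, which her current payoff reveals. No participant has to learn $W$. For power laws, the convergence rate is independent of both $n$ and $W$.

## 4 Welfare: Matching Upper and Lower Bounds

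The welfare guarantee rests on one inequality. The sum $\sum_is_i/z_i$ that appears in it also arises for bandits with feedback graphs, where it is bounded by the independence number (Mannor and Shamir [2011]).

**Lemma 4.** *Let $W$ be a similarity matrix of rank $r$. Let $s>0$, $z=Ws$ and $y_i=s_i/z_i$. Then for every $j$,*
$$(Wy)_j^2\ \le\ \sum_iy_i\ \le\ r.$$

*Proof.* Since $W$ is positive semidefinite and $W_{jj}=1$, Cauchy–Schwarz gives $(Wy)_j^2\le y^\top Wy$. Since $W$ is symmetric and non-negative,
$$y^\top Wy=\sum_{i,k}\frac{W_{ik}s_is_k}{z_iz_k}\le\sum_{i,k}W_{ik}s_is_k\,\frac{z_i^{-2}+z_k^{-2}}2=\sum_i\frac{s_i}{z_i}.$$
The last sum is the trace of the row-stochastic matrix $(W_{ik}s_k/z_i)_{i,k}$. This matrix has rank $r$, so it has at most $r$ non-zero eigenvalues, each of modulus at most $1$. $\square$

**Theorem 4.1.** *If $W$ has rank $r$, the NE of $\mathcal F$ has overhead $\kappa\sqrt r$. For power laws with a common exponent, $\mathrm{SC}\le(\kappa\sqrt r)^\theta\,\mathrm{OPT}$.*

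*Proof.* By (3), $v_i=\phi_i'(z_i)=c_iy_i$, so $v^\top z=c^\top s$. By Lemma 4, $(Wv)_j\le(\max_ic_i)\sqrt r\le\kappa\sqrt r\,c_j$. Now apply Lemmas 1 and 2. $\square$

**Implications.** The proof applies separately to each diagonal block of a block-diagonal $W$. Thus, if the agents form unrelated clusters with identical data distributions and costs inside each cluster, $\mathcal F$ is *exactly optimal* without knowing the clusters. The rank can also be replaced by $\sum_iy_i=\sum_iP_i(c_is_i)/c_i$, which the server can compute from the contributions. This sum is at most $k/\delta$ if the agents split into $k$ groups with similarities at least $\delta$ inside each group.

For very unequal costs, a minimum contribution gives a better bound. We do not claim individual rationality for this variant, which is described in Appendix B.

**Proposition 1.** *For $n\ge3$ and any costs, there is a budget-balanced mechanism that has a NE for every non-negative $W$ with unit diagonal, and all of whose NE have overhead $9n$.*

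We now turn to lower bounds. They use the following special case of the monotonicity condition of Maskin [1999], which says that an equilibrium tests only one matrix–vector product.

**Lemma 5.** *Fix any mechanism, possibly with messages. If $W$ and $W'$ have unit diagonals and $W's=Ws$, then a NE for $W$ with contributions $s$ is also a NE for $W'$.*

*Proof.* If agent $i$ deviates to contribution $x$ and any message, her payoff is $\phi_i((Ws)_i+x-s_i)$ under both matrices. Her cost and payment do not depend on the matrix. $\square$

**Theorem 4.2.** *Let $n\ge32$, $5\le r\le n$, $\kappa\ge1$ and $b>0$. There are costs of ratio at most $\kappa$ and power laws of exponent $b$ for which every mechanism has price of anarchy at least*
$$\tfrac1{180}\min\{n,\kappa\sqrt r\}^{\theta}$$
*on similarity matrices of rank at most $r$. This holds even on those of the form $QQ^\top$ with $Q\ge0$.*

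*Proof sketch.* The instance has mutually dissimilar specialists and three clusters of cheap agents. Given a NE, we take the smallest contributor of the least active cluster and turn her into a hub for the specialists. Adjustments involving the other two clusters keep $Ws$ exactly unchanged. If the clusters contribute a lot, a strong hub can be hidden in this way. If they contribute little, only a weaker hub can be hidden, but their own loss grows by a matching factor. The full proof is in Appendix B. $\square$

**Implications.** By Lemma 2, Theorem 4.1 and Proposition 1, the best worst-case overhead is $\Theta(\min\{n,\kappa\sqrt r\})$. When $\kappa\sqrt r\le n$, requiring budget balance, individual rationality, a unique NE and no messages costs only a constant factor.

The guarantee of $\mathcal F$ relies on similarity being mutual, so that what an agent receives says something about what she provides. It fails for general matrices.

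**Theorem 4.3.** *Let $n\ge3$ and $c_i=1$, and let $W$ range over all matrices with entries in $[0,1]$ and unit diagonal. Without payments, a NE exists and every NE has overhead $n$. For $\phi_i(z)=1-z^{-b}$, every mechanism has price of anarchy at least $(n/2)^\theta$.*

*Proof.* Without payments, the best response to effective data $\xi$ from the others is $(\zeta_i-\xi)_+$, so Brouwer's theorem gives a NE. At a NE, $v_i\le1$, with equality if $s_i>0$. Hence $W^\top v\le n\mathbf 1$ and $v^\top z\ge\sum_is_i$, and Lemma 1 applies.

For the lower bound, let all off-diagonal entries of $W$ be $1/(n-1)$, and let $s$ be a NE. We may assume $s\ne0$. The average of the $z_i$ is $2\|s\|_1/n$, so $\Lambda(s)\ge n(n/2)^b$ by convexity.

Let $h$ be a smallest contributor. For $i\ne h$ we have $s_h\le z_i-s_i\le\sum_{j\ne i}s_j$. We can therefore set $W'_{ih}=1$ and choose the remaining off-diagonal entries of row $i$ in $[0,1]$ so that $(W's)_i=z_i$. Keep row $h$ unchanged. By Lemma 5, $s$ is a NE for $W'$. Under $W'$, a vector in which only $h$ contributes has $\Lambda=n$. Lemma 2 completes the proof. $\square$

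## 5 Unknown Learning Curves: Tuning the Mechanism $\mathcal M_\beta$

Suppose now that the server knows the exponent $b$ but not the scales $\alpha_i$. Call a mechanism without messages *concave* if each $p_i$ is concave in $s_i$. Both $\mathcal M_\beta$ and $\mathcal F$ are concave.

**Theorem 5.1.** *Consider unit costs, power laws with exponent $b$ and arbitrary $\alpha_i>0$, and all similarity matrices. Let $\sigma=\theta-\theta^2/2$.*

1. *With $\beta=1-n^{-\theta/2}$, the mechanism $\mathcal M_\beta$ has price of anarchy at most $n^\sigma$.*
2. *Every concave mechanism that does not depend on the $\alpha_i$ has price of anarchy at least $\frac{\theta(1-\theta)}{12}\,n^\sigma$.*

The proof is in Appendix C.

**Implications.** The best flat subsidy balances under-provision when all agents have the same distribution against over-provision when a hub could serve everyone. Since $\sigma>\theta/2$, a concave mechanism must use information about the learning curves to reach the guarantee of $\mathcal F$.

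## 6 Discussion

We determined, up to constants, the welfare that payments can guarantee when data similarity is unknown and agents choose their own contributions. The results assume linear costs, no binding capacity limits, and payoffs that depend on a linear measure of effective data. We have not tested the mechanism empirically.

The lower bounds concern the worst pure equilibrium of a simultaneous game. They do not cover a server that first collects reports and then assigns contributions, measures payoffs directly, or trains several models. How the optimal overhead falls with the number of models trained is a natural next question. Another is the case of symmetric matrices that are not positive semidefinite, where for equal costs our bounds leave a gap between $\sqrt n$ and $n$.

## References

L. Alkarmi, P.-Y. Chen, and M. Liu. Understanding federated learning through the lens of mechanism design: The role of data heterogeneity. arXiv:2608.00364, 2026.

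A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. In *ICML*, 2021.

Y. Bramoullé, R. Kranton, and M. D'Amours. Strategic interaction and networks. *American Economic Review*, 104(3), 2014.

M. Elliott and B. Golub. A network approach to public goods. *Journal of Political Economy*, 127(2), 2019.

J. Falkinger. Efficient private provision of public goods by rewarding deviations from average. *Journal of Public Economics*, 62:413–422, 1996.

B. L. Ferguson, P. N. Brown, and J. R. Marden. Utilizing information optimally to influence distributed network routing. arXiv:1907.10172, 2019.

S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. In *NeurIPS*, 2011.

E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 66(1), 1999.

A. Murhekar, Z. Yuan, B. Ray Chaudhury, B. Li, and R. Mehta. Incentives in federated learning: Equilibria, dynamics, and mechanisms for welfare maximization. In *NeurIPS*, 2023.

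A. Murhekar, J. Song, P. Shahkar, B. Ray Chaudhury, and R. Mehta. You get what you give: Reciprocally fair federated learning. In *ICML*, 2025.

A. D. Procaccia, H. Shao, and I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.

T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2), 2002.

S. Sharma and D. Teneketzis. Local public good provisioning in networks: A Nash implementation mechanism. arXiv:1208.0400, 2012.

## A Appendix to Section 3

*Proof of Theorem 3.2.* After one round, the iterates lie in the box from the proof of Theorem 3.1. Best responses are continuous and positive on this box. So after two rounds, the iterates stay in a compact subset of $(0,\infty)^n$. On $(0,\infty)^n$, define
$$\Phi(s)=\tfrac12s^\top Ws-\sum_i\int_{\zeta_i}^{s_i}Z_i(c_it)\,dt.$$
Since $Z_i$ is non-increasing and $W_{ii}=1$, the function $\Phi$ is $1$-strongly convex in each coordinate. By Lemma 3, its partial derivative $z_i-Z_i(c_is_i)$ vanishes at agent $i$'s best response. An update of length $\delta$ therefore lowers $\Phi$ by at least $\delta^2/2$, so the update lengths tend to zero. By continuity of best responses, every limit point is a NE, and hence equals $s^*$.

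For the second claim, let $d(s,s')=\delta$. Let $\xi,\xi'$ be the effective data that agent $i$ receives from the others, and let $x,x'$ be her best responses, say with $x\ge x'$. Then $\xi'\le \exp(\delta)\,\xi$. Lemma 3 gives $c_ix=b_i\alpha_i(x+\xi)^{-b_i}$, and likewise for $x'$. Hence
$$\frac{x}{x'}=\Big(\frac{x'+\xi'}{x+\xi}\Big)^{b_i}\le \exp(b\delta).$$
The best response map thus contracts $d$ by the factor $b$. $\square$

## B Appendix to Section 4

### B.1 Proof of Proposition 1

Charge agent $j$ the possibly negative amount $\int_0^{s_j}(P_j(2c_jt)-c_j)\,dt$, and share it equally among the others. In addition, fix a partition of the agents other than $j$ into two non-empty groups. For each group $G$, define the floor
$$\tau_{j,G}=\frac1{2nc_j}\sum_{l\in G}c_ls_l.$$
Charge agent $j$ a further $P_j(2c_j\tau_{j,G})\,(\tau_{j,G}-s_j)_+$, and share this amount equally within the *other* group. The payments sum to zero, and no agent's receipts depend on her own contribution.

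Below her larger floor, agent $j$ has non-positive net marginal cost, so her utility is strictly increasing. Above it, her utility is, up to a constant, the function of Lemma 3 with $\hat c=2c_j$. Her best response is therefore the maximum of the two floors and the maximizer $x_j$ from that lemma. This map is continuous and preserves the box $\{0\le c_js_j\le\max_ie_i(\underline z_i)\text{ for all }j\}$, so a NE exists.

Let $s$ be a NE, and put $T=c^\top s$ and $v_j=\phi_j'(z_j)$. Since $s_j\ge x_j$, Lemma 3 gives $e_j(z_j)\le2c_js_j$, with equality unless $s_j$ is at a floor. Agents at a floor spend at most $T/2$ in total. Therefore $T\le v^\top z\le2T$.

The larger floor ensures $c_js_j\ge(T-c_js_j)/(4n)$, that is, $T\le(4n+1)c_js_j$. Hence
$$(W^\top v)_j\le\frac{v^\top Ws}{s_j}\le(8n+2)c_j\le9nc_j,$$
and Lemma 1 applies. $\square$

### B.2 Proof of Theorem 4.2

We first record a sufficient condition for a matrix to have the required form.

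**Lemma 6.** *Partition the agents into $N$ types. Let $W$ be symmetric and non-negative, equal to $1$ within each type and to a constant $W_{tt'}$ between types $t\ne t'$. Suppose there are numbers $x_{tt'}\ge0$ with $W_{tt'}^2\le x_{tt'}x_{t't}$ and $\sum_{t'\ne t}x_{tt'}\le1$. Then $W=QQ^\top$ with $Q\ge0$, and $W$ has rank at most $N$.*

*Proof.* Decrease the numbers until $W_{tt'}^2=x_{tt'}x_{t't}$. Give each pair $\{t,t'\}$ its own coordinate, in which $t$ has entry $\sqrt{x_{tt'}}$, $t'$ has entry $\sqrt{x_{t't}}$, and all other types have entry $0$. Complete each type's vector to unit length in a private coordinate. Use these $N$ vectors, repeated within each type, as the rows of $Q$. $\square$

**The instance.** Put
$$k=\lfloor n/4\rfloor,\qquad m=\min\{r-4,k\},\qquad\kappa'=\min\{\kappa,k/\sqrt m\},\qquad\Delta=\kappa'\sqrt m.$$
Then $k\ge8$ and $\kappa'\ge1$. Also $k\ge n/5$ and $m\ge r/5$, so $\Delta\ge\frac15\min\{n,\kappa\sqrt r\}$.

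There is a set $B$ of $m$ specialists, with $c_i=\alpha_i=1$. The other agents form three clusters $C_1,C_2,C_3$ of size at least $k$ each, with $c_i=1/\kappa'$ and $\alpha_i=m^{1+b/2}/(n-m)$. The off-diagonal entries of $W$ are:

- $1$ within a cluster, and $1/16$ between clusters;
- $w_0=1/(16k\sqrt m)$ between a specialist and a cluster agent;
- $0$ between specialists.

Treat each cluster and each specialist as a type. Lemma 6 applies with $x=1/16$ between clusters, $x=1/(16m)$ from a cluster to a specialist, $x=1/4$ from a specialist to a cluster, and $x=0$ between specialists. So $W$ belongs to the class.

Let $s$ be the contributions at a NE for $W$, and let $T=c^\top s$. If there is no NE or $T=0$, the price of anarchy is infinite, so assume $T>0$.

**Hiding a hub.** Number the clusters so that their total contributions satisfy $S_1\ge S_2\ge S_3$. Let $h$ be a smallest contributor in $C_3$, and let $R=C_3\setminus\{h\}$. Write $S_R,S_B$ for the total contributions of $R,B$. With the convention $0/0=0$, set
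$$\varepsilon=\frac{s_h}{S_2},\qquad w=\frac1{16}\min\Big\{\frac1{\sqrt m},\frac{S_1}T\Big\},\qquad\gamma=\frac{S_R/2-wS_B}{S_1}.$$
Then $0\le\varepsilon\le1/k\le1/8$. Since $S_B\le T$, we also have $-1/16\le\gamma\le1/2$. Using indicator vectors, define
$$f=\mathbf 1_h-\varepsilon\mathbf 1_{C_2},\qquad g=w\mathbf 1_B-\tfrac12\mathbf 1_R+\gamma\mathbf 1_{C_1},\qquad W'=W+fg^\top+gf^\top.$$
The vectors $f,g$ have disjoint supports and are orthogonal to $s$. Hence $W'$ has unit diagonal and $W's=Ws$. By Lemma 5, the NE for $W$ is also a NE for $W'$.

**The matrix $W'$ belongs to the class.** Take as types $h,R,C_1,C_2$ and the $m$ specialists. Entries within a type are $1$, entries between specialists are $0$, and
$$W'_{hR}=\tfrac12,\qquad W'_{hC_1}=\tfrac1{16}+\gamma\in[0,\tfrac9{16}],\qquad W'_{hC_2}=W'_{RC_1}=\tfrac1{16},$$
$$W'_{RC_2}=\tfrac1{16}+\tfrac\varepsilon2\in[\tfrac1{16},\tfrac18],\qquad W'_{C_1C_2}=\tfrac1{16}-\varepsilon\gamma\in[0,\tfrac18].$$
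A specialist has similarity $w_0+w$ to $h$, similarity $w_0-\varepsilon w$ to $C_2$, and similarity $w_0$ to $R$ and $C_1$. All of these lie in $[0,1/(8\sqrt m)]$. Lemma 6 applies with the following values of $x_{tt'}$, and gives rank at most $m+4\le r$.

| $t\backslash t'$ | $h$ | $R$ | $C_1$ | $C_2$ | each specialist |
|---|---|---|---|---|---|
| $h$ | – | $1/3$ | $1/2$ | $1/16$ | $1/(16m)$ |
| $R$ | $3/4$ | – | $1/16$ | $1/8$ | $1/(16m)$ |
| $C_1$ | $3/4$ | $1/16$ | – | $1/8$ | $1/(16m)$ |
| $C_2$ | $1/16$ | $1/8$ | $1/8$ | – | $1/(16m)$ |
| specialist | $1/4$ | $1/4$ | $1/4$ | $1/4$ | $0$ |

**The equilibrium is costly.** We have $\Lambda(s)=\sum_i\alpha_i(T/z_i)^b$, where $z=Ws=W's$. Since $w_0\le1/(m\kappa')$, the specialists' average effective data is
$$S_B/m+w_0(S_1+S_2+S_3)\le T/m.$$
By convexity, their terms in $\Lambda(s)$ sum to at least $m^{1+b}$. Each cluster agent has effective data at most $\bar z:=\frac98S_1+w_0T$, so the cluster terms sum to at least $m^{1+b/2}(T/\bar z)^b$. With $\mu=\max\{1,T/(\sqrt m\,\bar z)\}$, we obtain
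$$\Lambda(s)\ge m^{1+b}\mu^b.\tag{4}$$

**The optimum under $W'$ is cheap.** The definitions of $w$ and $\bar z$ give
$$w+w_0\ge\min\Big\{\frac1{16\sqrt m},\frac{\bar z}{18T}\Big\}\ge\frac1{18\sqrt m\,\mu}.$$
Let $x$ be the vector in which $h$ and one member of $R$ each contribute $\kappa'/2$, so that $c^\top x=1$. From $h$, each specialist receives at least $\kappa'/(36\sqrt m\mu)=\Delta/(36m\mu)$. From the member of $R$, each cluster agent receives at least $\kappa'/32$. Thus, under $W'$,
$$\Lambda(x)\le m\Big(\frac{36m\mu}\Delta\Big)^b+m^{1+b/2}\Big(\frac{32}{\kappa'}\Big)^b\le2m^{1+b}\Big(\frac{36\mu}{\Delta}\Big)^b.\tag{5}$$
Combining (4), (5) and Lemma 2,
$$\frac{\mathrm{SC}(s)}{\mathrm{OPT}}\ge2^{-(1-\theta)}\Big(\frac\Delta{36}\Big)^\theta\ge\frac1{180}\min\{n,\kappa\sqrt r\}^\theta.\qquad\square$$

## C Appendix to Section 5

We prove Theorem 5.1. With unit costs, we can parametrize the curves by their stand-alone levels: $\alpha_i=\zeta_i^{1+b}/b$ and $\phi_i'(z)=(\zeta_i/z)^{1+b}$.

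**Upper bound.** Let $\pi=1-\beta=n^{-\theta/2}$. The best response to effective data $\xi$ from the others is $(\zeta_i\pi^{\theta-1}-\xi)_+$. So a NE exists, and at every NE $z_i\ge\zeta_i\pi^{\theta-1}$, with equality on the set $C=\{i:s_i>0\}$.

If $y\ge0$ and $Wy\le\mathbf 1$, then $\|x\|_1\ge y^\top Wx$ for all $x\ge0$. Applying (1) to each agent gives
$$\theta\,\mathrm{OPT}\ge\sum_i\zeta_iy_i^\theta.\tag{6}$$
Taking $y=\mathbf 1/n$ and using $\theta/b=1-\theta$, we bound the loss:
$$L(s)\le\frac{\pi^\theta}b\sum_i\zeta_i\le(1-\theta)(n\pi)^\theta\,\mathrm{OPT}=(1-\theta)n^\sigma\,\mathrm{OPT}.$$

To bound the data cost, let $q$ minimize $\frac12q^\top Wq-\|q\|_1$ over $q\ge0$ supported on $C$. A minimizer exists because $q^\top Wq\ge\|q\|_2^2$. It satisfies $(Wq)_i\ge1$ on $C$, with equality where $q_i>0$. Hence $q_i\le1$ and $q^\top Wq=\|q\|_1\le n$. By Cauchy–Schwarz, $Wq\le\sqrt n\,\mathbf 1$. Using (6) with $y=q/\sqrt n$,
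$$\|s\|_1\le s^\top Wq=\pi^{\theta-1}\sum_i\zeta_iq_i\le\pi^{\theta-1}\sum_i\zeta_iq_i^\theta\le\theta\,\pi^{\theta-1}n^{\theta/2}\,\mathrm{OPT}=\theta n^\sigma\,\mathrm{OPT}.$$
Adding the two bounds gives $\mathrm{SC}(s)\le n^\sigma\,\mathrm{OPT}$.

**Lower bound.** Let $s$ be a NE for $W=I$ and $\zeta=\mathbf 1$. Then $s>0$, because an agent without data has payoff $-\infty$. Put $S=\|s\|_1$ and $V=\sum_is_i^{-(1+b)}$.

For any similarity matrix $W'$, the levels $\zeta_i'=(W's)_i/s_i$ leave every agent's marginal payoff at $s$ unchanged. Utilities are concave in the agent's own contribution, so $s$ is also a NE for $(W',\zeta')$. We distinguish two cases.

- **Case 1: $V\ge n^{1-\theta/2}$.** Take $W'=J$. Then $L(s)=SV/b$, and (1) gives $\mathrm{OPT}=SV^{1-\theta}/\theta$. Hence $\mathrm{SC}(s)/\mathrm{OPT}\ge(1-\theta)V^\theta\ge(1-\theta)n^\sigma$.

- **Case 2: $V<n^{1-\theta/2}$.** Let $h$ be a median contributor. Then $S\ge ns_h/2$ and $V\ge\frac n2s_h^{-(1+b)}$, so $s_h\ge\frac12n^{\theta(1-\theta)/2}$.

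  Let $W'$ be the Gram matrix in which $h$ has the vector $\mathbf 1/\sqrt n$ and each $i\ne h$ has the $i$-th basis vector. Then $\zeta_h'\le1+S/(\sqrt n\,s_h)$, and $\zeta_i'=1+s_h/(\sqrt n\,s_i)$ for $i\ne h$. Since $V\le n$, Minkowski's inequality gives
  $$\|\zeta'_{-h}\|_{1+b}\le n^{1-\theta}(1+s_h/\sqrt n).$$
  Let a planner use only agent $h$, buying one amount to serve $h$ and a further amount to serve the others. Effective data for the others then has unit price $\sqrt n$, so (1) gives
  $$\theta\,\mathrm{OPT}\le\zeta_h'+n^{\theta/2}\|\zeta'_{-h}\|_{1+b}.$$
  Dividing by $S$,
  $$\frac{\theta\,\mathrm{OPT}}S\le\frac2{ns_h}+\frac1{\sqrt n\,s_h}+\frac{2n^{-\theta/2}}{s_h}+2n^{-(1+\theta)/2}\le12\,n^{-\sigma}.$$
  Since $\mathrm{SC}(s)\ge S$, we get $\mathrm{SC}(s)/\mathrm{OPT}\ge\theta n^\sigma/12$.

In both cases the ratio is at least $\theta(1-\theta)n^\sigma/12$. $\square$
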